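# REGULAR CHOICES OF SUBGRADIENTS AND SUBDIFFERENTIABILITY WITHOUT ORDER COMPLETENESS

Claude

*Autonomous unpublished manuscript*

## Abstract.

Zowe [21] obtained subgradients of a vector-valued convex function from exposed points of its scalar subdifferentials, under a compactness assumption on the order cone. We show that on a separable Banach space no compactness or completeness of the order is needed. Every continuous sublinear operator from such a space into a Banach space with a closed normal cone has a subgradient. So has every continuous convex function, at each interior point where its directional derivatives exist.

The subgradients can be chosen for all these sublinear operators at once, in a way that commutes with positive functionals. Our main theorem determines all such choices. If the domain is a Banach space of dimension at least three, a choice exists only in the separable case, and it is then an average of exposed points with respect to a unique probability measure on the unit sphere. This representation fails in dimension two. The existence of subgradients extends to weakly compactly generated domains if the range is separable, but not to Asplund domains.

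## 1. Introduction and notations.

Let $X\neq\{0\}$ and $Y$ be real Banach spaces. We assume that $Y$ is ordered by a closed convex cone $C$ which is normal, that is, $0\le y\le z$ implies $\|y\|\le N\|z\|$ with a constant $N$. Such a $Y$ will be called an *ordered Banach space*. The duals $X'$, $Y'$ carry their weak\* topologies. We write $S$ for the unit sphere of $X$, $B'$ for the closed unit ball of $X'$, and $C'$ for the dual cone.

An element $y$ belongs to $C$ exactly when $\langle y,y'\rangle\ge0$ for all $y'\in C'$. By Krein's theorem [17, chapter V, §3] there is an $M$ such that

$$(1.1)\qquad D-D\ \text{ contains the unit ball of }Y',\qquad D:=\{y'\in C':\|y'\|\le M\}.$$

Hence $\|y\|\le2\sup_{y'\in D}|\langle y,y'\rangle|$, and $u\le y\le v$ implies $\|y\|\le2M\max(\|u\|,\|v\|)$.

The letter $f$ denotes a convex function from a convex set $K\subset X$ into $Y$, continuous at an interior point $x_0$ of $K$. Its *subdifferential* is

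$$\partial f(x_0):=\{T\in\mathscr L(X,Y):T(x-x_0)\le f(x)-f(x_0)\text{ for all }x\in K\}.$$

The quotients $t^{-1}(f(x_0+th)-f(x_0))$ decrease as $t\downarrow0$. Their infimum in $Y$, if there is one, is the *directional derivative* $f'(x_0;h)$.

For a sublinear $p:X\to Y$ we put $\partial p:=\partial p(0)$ and $\|p\|:=\sup_{x\in S}\|p(x)\|$. By normality, $p$ is continuous if and only if $\|p\|<\infty$. In that case $p$ is Lipschitz and all its linear minorants are continuous.

Valadier [18] proved the existence of subgradients for order complete vector lattices $Y$. Zowe [21], working with locally convex ranges, replaced the lattice structure by two hypotheses: $C'$ has a Mackey interior point, and $X$ is reflexive. The more general theorems of Fel'dman [7], Borwein [3], [4] and Németh [15] still require monotone sequences or nets in $Y$ to have infima or limits. Without such a hypothesis, Linke [11] treated sublinear operators from a separable space into a space $C(L)$, $L$ compact, where Michael's selection theorem is available. He also found sublinear operators without subgradients [12].

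Zowe constructs a subgradient as the transpose of a linear selection of $y'\mapsto\partial(y'\circ f)(x_0)$, and he obtains the selection from exposed points. We ask how far this method reaches, and whether there is any other systematic way of producing subgradients. A *regular choice on $X$* assigns to every continuous sublinear operator $p$, from $X$ into any ordered Banach space, a subgradient $T_p\in\partial p$ such that

$$(1.2)\qquad y'\circ T_p=T_{y'\circ p}\qquad\text{for all }y'\in C'.$$

No continuity or additivity in $p$ is assumed. We prove that regular choices exist precisely on separable spaces. If $\dim X\ge3$, each of them has the form

$$(1.3)\qquad T_ph=\lim_{t\downarrow0}\int_S\frac{p(z+th)-p(z)}{t}\,d\mu(z)$$

with a unique probability measure $\mu$, and we identify the measures that occur (theorem 3.1). Thus (1.2) alone forces one to average exposed points. In finite dimensions $\mu$ comes from a vector field whose integrals along lines vanish. In infinite dimensions we glue these measures to a random linear form on $X'$ and show that it belongs to $X$.

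Some of the ingredients are known. In $\mathbb R^n$ the averages in question are the generalized Steiner points; see Dentcheva [6]. Lipschitz linear selections in $\mathbb R^n$ were studied by Przesławski [16], and we claim no priority for the finite-dimensional case. Gul and Pesendorfer [9] proved a related representation, starting from choice probabilities rather than from their means. The Steiner point has no norm continuous extension to Hilbert space (Vitale [19]), but only weak\* continuity matters here. Averaging over a Hilbert cube is a device used by Aronszajn [2], and by Godefroy and Kalton [8] to linearize Lipschitz liftings.

## 2. Auxiliary propositions.

Let $G$ be the cone of continuous sublinear functionals on $X$, with the topology of pointwise convergence. The set $G_1:=\{g\in G:\|g\|\le1\}$ is compact, and it is metrizable if $X$ is separable. Each $g\in G$ is the support function of the compact convex set $\partial g\subset X'$. For a finite nonvoid $A\subset X'$ we put $g_A:=\max_{a\in A}\langle\cdot,a\rangle$.

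The function $h\mapsto g'(z;h)+g'(z;-h)$ is a continuous seminorm. It vanishes exactly when $g$ is Gateaux differentiable at $z$. Equivalently, $z$ exposes a point of $\partial g$, namely $\nabla g(z)$. Note also that $g'(\lambda z;h)=g'(z;h)$ for $\lambda>0$.

A *continuous linear selection* is an additive, positively homogeneous map $s:G\to X'$ which satisfies $s(g)\in\partial g$ and is continuous on $G_1$. It is then continuous on every bounded part of $G$.

**PROPOSITION 2.1.** *The formula $s(g)=T_g$ defines a bijection between regular choices and continuous linear selections.*

PROOF. Let a regular choice be given. For $Y=\mathbb R^2$ and $p=(g_1,g_2)$, (1.2) gives first $T_p=(s(g_1),s(g_2))$ and then
$$s(\alpha g_1+\beta g_2)=\alpha s(g_1)+\beta s(g_2)\qquad(\alpha,\beta\ge0).$$
Next consider

$$(2.1)\qquad P:X\to C(G_1),\qquad P(x)(g):=g(x).$$

By (1.2) we have $\langle h,s(g)\rangle=(T_Ph)(g)$, which is continuous on $G_1$.

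For the converse we transpose, as in [21]. Given $s$, $p$ and $h$, the function $\varphi(y'):=\langle h,s(y'\circ p)\rangle$ on $C'$ extends linearly to $Y'=C'-C'$. It is continuous on $D$. Subtraction $D\times D\to D-D$ is a quotient map of compact spaces, so $\varphi$ is continuous on $D-D$. By (1.1) and the Banach–Dieudonné theorem, $\varphi$ is given by an element $T_ph$ of $Y$. The map $T_p$ is linear, and testing with $C'$ gives $T_p\le p$ and (1.2). It is determined by $s$ because $C'$ separates the points of $Y$. ∎

Let $X$ be separable. We call a Borel probability measure $\mu$ on $S$ *exposing* if every $g\in G$ is Gateaux differentiable $\mu$-almost everywhere. We then define $s_\mu(g)\in\partial g$ by

$$(2.2)\qquad\langle h,s_\mu(g)\rangle:=\int_S\langle h,\nabla g(z)\rangle\,d\mu(z)=\int_Sg'(z;h)\,d\mu(z).$$

Taking $g=|\langle\cdot,a\rangle|$, we see that an exposing measure vanishes on every closed hyperplane through $0$.

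**PROPOSITION 2.2.** *Let $X$ be separable. Every nonvoid open subset of $S$ carries an exposing measure. For every exposing $\mu$, the map $s_\mu$ is a continuous linear selection.*

PROOF. Let $z_0\in S$ and $0<\eta<1$. Take a dense sequence $(x_n)$ in $S$ and independent random variables $t_n$, uniformly distributed on $[0,1]$. Put
$$z:=z_0+\eta\sum_{n\ge1}2^{-n}t_nx_n.$$
A convex function on a line is differentiable outside a countable set. By Fubini's theorem, each $g\in G$ therefore satisfies $g'(z;x_n)+g'(z;-x_n)=0$ for all $n$, almost surely. So the law of $z/\|z\|$ is exposing. For small $\eta$ it is concentrated as close to $z_0$ as we please.

Clearly $s_\mu$ is additive and positively homogeneous. By dominated convergence,
$$g\mapsto\langle h,s_\mu(g)\rangle=\inf_{t>0}\int t^{-1}(g(z+th)-g(z))\,d\mu(z)$$
is an infimum of continuous functions on $G_1$, hence upper semicontinuous. Replacing $h$ by $-h$ gives lower semicontinuity. ∎

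The rest of this section proves the converse.

**LEMMA 2.3.** *Let $X$ be separable, $s$ a continuous linear selection, and $\mu$ a Borel probability measure on $S$. Suppose that*

$$(2.3)\qquad\langle h,s(g)\rangle=\int g'(z;h)\,d\mu(z)\qquad\text{for all }h\in X$$

*holds for all $g$ in a set $G_0\subset G$. Suppose also that each element of $G$ is the pointwise limit of a bounded sequence from $G_0$. Then $\mu$ is exposing and $s=s_\mu$.*

PROOF. For $g\in G_0$ and $t>0$ we have
$$\langle h,s(g)\rangle\le\int t^{-1}(g(z+th)-g(z))\,d\mu(z).$$
This inequality passes to all $g\in G$. Letting $t\downarrow0$, we obtain "$\le$" in (2.3) for all $g\in G$.

For the opposite inequality let $\|g\|\le1$ and $\|h\|=1$. For $\varepsilon>0$ the functional
$$g_\varepsilon(x):=g(x+\varepsilon\|x\|h)+\varepsilon\|x\|=\max_{a\in\partial g}\big(\langle x,a\rangle+\varepsilon(1+\langle h,a\rangle)\|x\|\big)$$
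is sublinear, since $1+\langle h,a\rangle\ge0$. For $z\in S$,
$$g_\varepsilon(z)=g(z+\varepsilon h)+\varepsilon,\qquad g_\varepsilon(z-\varepsilon h)\le g(z)+\varepsilon+2\varepsilon^2.$$
Therefore
$$g_\varepsilon'(z;-h)\le\varepsilon^{-1}(g_\varepsilon(z-\varepsilon h)-g_\varepsilon(z))\le-g'(z;h)+2\varepsilon.$$
The inequality already proved, applied to $g_\varepsilon$ and $-h$, gives
$$\langle h,s(g_\varepsilon)\rangle\ge\int g'(z;h)\,d\mu(z)-2\varepsilon.$$
Let $\varepsilon\to0$. By continuity of $s$, (2.3) holds on all of $G$.

Adding (2.3) for $h$ and $-h$ shows that $g'(z;h)+g'(z;-h)=0$ almost everywhere. Using a countable dense set of directions, we conclude that $\mu$ is exposing. ∎

**PROPOSITION 2.4.** *If $3\le\dim X<\infty$, every continuous linear selection $s$ equals $s_\mu$ for exactly one exposing measure $\mu$.*

PROOF. Measures can be moved along rays, so we may take $X=X'=\mathbb R^n$ with the Euclidean norm $|\cdot|$. Let $\sigma$ be the surface measure on $S$.

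*Smoothing.* Identify $C^\infty(S)$ with the space $H$ of positively homogeneous functions of degree one that are smooth off the origin. For $k\in H$, the function $k+c|\cdot|$ is sublinear as soon as $c$ exceeds a fixed multiple of $\|k\|_{C^2(S)}$. Since $|s(g)|\le\|g\|$, the linear extension of $s$ from $H\cap G$ to $H$ is an $\mathbb R^n$-valued distribution on $S$.

For every $\kappa\in C^\infty(SO(n))$ there is a kernel $\tilde\kappa\in C^\infty(S\times S)$ such that

$$(2.4)\qquad\int g(Ru)\kappa(R)\,dR=\int_S\tilde\kappa(u,w)g(w)\,d\sigma(w)\qquad(g\in C(S)).$$

Letting $\kappa$ run through an approximate identity, we see that each $g\in G$ is a uniform limit on $S$ of members of $H\cap G$.

For a smooth probability density $\rho$ on $SO(n)$ put
$$s^\rho(g):=\int R\,s(g\circ R)\,\rho(R)\,dR.$$
This is again a continuous linear selection, because $R\,\partial(g\circ R)=\partial g$. Use (2.4) with $\kappa(R)=R_{ij}\rho(R)$, and apply the $j$-th component of the distribution $s$ in the variable $u$. This yields a smooth $\varphi:S\to\mathbb R^n$ with

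$$(2.5)\qquad s^\rho(g)=\int_Sg\,\varphi\,d\sigma$$

for $g\in H\cap G$, and by continuity for all $g\in G$. We extend $\varphi$ to $\mathbb R^n\setminus\{0\}$ so that it is positively homogeneous of degree $-n-1$.

*Integrals along lines.* Let $|v|=1$, let $\pi$ be the orthogonal projection onto $v^\perp$, and let $k$ be sublinear on $v^\perp$. Then $\partial(k\circ\pi)\subset v^\perp$. So the function $k(\pi x)\langle v,\varphi(x)\rangle$ has integral zero over $S$. It is homogeneous of degree $-n$, and therefore has the same integral over the cylinder $(S\cap v^\perp)+\mathbb Rv$. Thus
$$\int_{S\cap v^\perp}k(w)\Big(\int_{\mathbb R}\langle v,\varphi(w+tv)\rangle\,dt\Big)dw=0.$$
Differences of sublinear functionals are dense in $C(S\cap v^\perp)$, so the inner integral vanishes. By homogeneity,

$$(2.6)\qquad\int_{\mathbb R}\langle v,\varphi(x+tv)\rangle\,dt=0\qquad\text{for every line }x+\mathbb Rv\text{ missing }0.$$

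*The field $\varphi$ is a gradient.* Let $v_1,v_2$ be orthonormal and $x\notin\operatorname{span}\{v_1,v_2\}$. Put
$$b_i(t_1,t_2):=\langle v_i,\varphi(x+t_1v_1+t_2v_2)\rangle.$$
The field $b=(b_1,b_2)$ is smooth on $\mathbb R^2$, and it is integrable together with its derivatives. By (2.6) and Fubini's theorem, its Fourier transform satisfies $\langle e,\hat b(\xi)\rangle=0$ whenever $e\perp\xi$. Hence $\xi_1\hat b_2=\xi_2\hat b_1$, that is, $\partial_1b_2=\partial_2b_1$.

For the Jacobian $\varphi'$ this says $\langle v_2,\varphi'(x)v_1\rangle=\langle v_1,\varphi'(x)v_2\rangle$. Since $n\ge3$, the admissible points $x$ are dense. So $\varphi'(x)$ is symmetric for all $x\ne0$. Put $m(x):=n^{-1}\langle x,\varphi(x)\rangle$. Symmetry and Euler's identity give
$$\nabla m(x)=n^{-1}\big(\varphi(x)+\varphi'(x)x\big)=-\varphi(x).$$

For $g\in G$, the function $gm$ is locally Lipschitz off the origin and homogeneous of degree $1-n$. In the divergence theorem for the shell $1\le|x|\le2$ its two boundary terms cancel, whence $\int_S\nabla(gm)\,d\sigma=0$. So (2.5) becomes
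$$s^\rho(g)=\int_Sm\,\nabla g\,d\sigma.$$

*Positivity.* Linear $g$ show that $\int m\,d\sigma=1$. Let $a_1,\dots,a_n$ be a basis, $a_0:=0$ and $A:=\{a_0,\dots,a_n\}$. Put $N_i:=\{u\in S:g_A(u)=\langle u,a_i\rangle\}$. The numbers $\int_{N_i}m\,d\sigma$ are the barycentric coordinates of $s^\rho(g_A)$ in the simplex $\operatorname{conv}A$, so they are nonnegative. The set $N_0$ can be the trace on $S$ of any simplicial cone with interior. Every nonvoid open subset of $S$ contains such a trace, and $m$ is continuous. Hence $m\ge0$.

*Conclusion.* Let $\rho$ run through an approximate identity. Then $s^\rho(g)\to s(g)$, and a subsequence of the probability measures $m\sigma$ converges weakly to some $\mu$. Thus (2.3) holds on $H\cap G$, and lemma 2.3 gives $s=s_\mu$ with $\mu$ exposing.

Finally, by linearity,

$$(2.7)\qquad\sum_i\langle e_i,s(k_i)\rangle=\int\operatorname{div}(k_1,\dots,k_n)\,d\mu\qquad(k_i\in H),$$

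where $(e_i)$ is the standard basis. Take $k_i(x)=x_i\chi(x/|x|)$ with $\chi\in C^\infty(S)$. The right side is then $n\int\chi\,d\mu$, so $\mu$ is unique. ∎

**PROPOSITION 2.5.** *Let $X$ be infinite-dimensional and let $s$ be a continuous linear selection. Then $X$ is separable, and $s=s_\mu$ for exactly one exposing measure $\mu$.*

PROOF. Fix $e\in X'$ with $\|e\|=1$, and $x_1\in X$ with $\langle x_1,e\rangle=1$.

*A random linear form.* Let $F\subset X'$ be a subspace with $e\in F$ and $3\le\dim F<\infty$. Let $r:X\to F'$ be the canonical surjection. For sublinear $k$ on $F'$ we have $\partial(k\circ r)=\partial k\subset F$. So $k\mapsto s(k\circ r)$ is a continuous linear selection for the space $F'$. Its representing measure vanishes on hyperplanes. We move that measure along rays to the set $\{\xi\in F':|\xi(e)|=1\}$ and call the result $\nu_F$.

If $F\subset F_1$, the image of $\nu_{F_1}$ under restriction to $F$ represents the same selection as $\nu_F$. By the uniqueness in proposition 2.4, the two measures coincide.

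Apply Kolmogorov's extension theorem to a Hamel basis of $X'$ containing $e$. We obtain random variables $Z(a)$, $a\in X'$, depending linearly on $a$, such that $Z|_F$ has law $\nu_F$. In particular, $|Z(e)|=1$ almost surely, and for each $a\neq0$ we have $Z(a)\ne0$ almost surely. For finite $A\subset X'$, formula (2.2) reads

$$(2.8)\qquad s(g_A)=\sum_{a\in A}\Pr\big(Z(a)=\max\nolimits_AZ\big)\,a.$$

*Continuity of $Z$.* Put $W_A:=\max_{a\in A}|Z(a)|$ and fix $0<\varepsilon<1$. Let $U$ shrink through the neighbourhoods of $0$ in $X'$, and let $A$ be any finite nonvoid symmetric subset of $U\cap B'$. Uniformly in $A$, we have
$$g_{A\cup\{\varepsilon e\}}\to g_{\{0,\varepsilon e\}}\ \text{ in }G_1,\qquad\max_{a\in A}|\langle x_1,a\rangle|\to0.$$
Evaluate (2.8) at $x_1$ for these two functionals. The continuity of $s$ gives
$$\Pr(Z(e)=1,\ W_A<\varepsilon)\to\Pr(Z(e)=1).$$
The same holds with $-e$ in place of $e$. Adding the two statements, we get $\Pr(W_A<\varepsilon)\to1$, uniformly in $A$. So there are symmetric neighbourhoods $U_j$, each defined by finitely many vectors of $X$, such that

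$$(2.9)\qquad\Pr(W_A\ge2^{-j})\le2^{-j}\qquad\text{for all finite }A\subset U_j\cap B'.$$

If $a\in B'$ annihilates all these vectors, then $Z(a)=0$ almost surely, and so $a=0$. Hence $X$ is separable.

Let $Q\subset X'$ be a countable rational vector space with $Q\cap B'$ dense in $B'$. By (2.9) and the Borel–Cantelli lemma, almost surely $|Z|\le2^{-j}$ on $Q\cap U_j\cap B'$ for all large $j$. Applying this to half the difference of two points, we see that $Z$ is almost surely uniformly continuous on $Q\cap B'$. Its continuous extension to $B'$ is affine and vanishes at $0$. By the Banach–Dieudonné theorem it is given by a vector $z\in X$.

This random vector is Borel measurable, since $Q\cap B'$ is a countable norming set. For arbitrary $a\in B'$ choose $a_i\in Q\cap B'$ tending to $a$. By (2.9), $Z(a-a_i)\to0$ in probability. Hence $Z(a)=\langle z,a\rangle$ almost surely. In particular $z\neq0$ almost surely.

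*Conclusion.* Let $\mu$ be the law of $z/\|z\|$. By (2.8), formula (2.3) holds for all $g_A$. Every $g\in G$ is an increasing limit of functionals $g_A$ with $A\subset\partial g$. Lemma 2.3 now shows that $\mu$ is exposing and $s=s_\mu$.

Any exposing measure that represents $s$, when moved along rays to $\{x:|\langle x,e\rangle|=1\}$, has the finite-dimensional marginals $\nu_F$. These marginals determine a Borel measure on the separable space $X$. So $\mu$ is unique. ∎

## 3. Main theorems.

**THEOREM 3.1.**

(a) *Let $X$ be separable and $\mu$ exposing. For every continuous sublinear operator $p$ from $X$ into an ordered Banach space, the limit (1.3) exists in norm, and $p\mapsto T_p$ is a regular choice.*

(b) *Let $\dim X\ge3$, finite or infinite, and let a regular choice on $X$ be given. Then $X$ is separable, and the choice is given by (1.3) for exactly one exposing measure $\mu$.*

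PROOF. (a) By propositions 2.1 and 2.2 there is a regular choice with $y'\circ T_p=s_\mu(y'\circ p)$ for $y'\in C'$. Let $q_t\in Y$ be the Bochner integral in (1.3). As $t\downarrow0$, the continuous functions $y'\mapsto\langle q_t,y'\rangle$ on the compact set $D$ decrease to the continuous function $y'\mapsto\langle T_ph,y'\rangle$. By Dini's theorem the convergence is uniform. By (1.1), $q_t\to T_ph$ in norm.

(b) Combine propositions 2.1, 2.4 and 2.5 with (a). ∎

REMARK. Testing with positive functionals shows that every regular choice satisfies $T_{p+q}=T_p+T_q$, and $T_{\Lambda\circ p}=\Lambda\circ T_p$ for every positive continuous linear operator $\Lambda$. The limit in (1.3) cannot in general be taken under the integral. For example, the operator (2.1) is nowhere Gateaux differentiable if $\dim X\ge2$.

**THEOREM 3.2.** *Let $X$ be separable, let $Y$ be any ordered Banach space, and suppose that $f'(x_0;h)$ exists for all $h\in X$. Then $\partial f(x_0)\ne\emptyset$. More precisely, for all $h\in X$ and $\varepsilon>0$ there is a $T\in\partial f(x_0)$ with*

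$$(3.1)\qquad\|f'(x_0;h)-Th\|<\varepsilon.$$

*If the difference quotients converge weakly for all $h$, then $y'\circ\partial f(x_0)$ is weak\* dense in $\partial(y'\circ f)(x_0)$ for every $y'\in C'$. All these conclusions hold for continuous sublinear operators at $x_0=0$.*

PROOF. Put $p:=f'(x_0;\cdot)$ and denote the difference quotients by $q_t(h)$. Convexity gives $q_t(h+k)\le q_{2t}(h)+q_{2t}(k)$. By monotonicity, $p(h+k)\le q_t(h)+q_\tau(k)$ for all small $t,\tau>0$. Taking the two infima in turn, we see that $p$ is sublinear. For small $h$,
$$f(x_0)-f(x_0-h)\le p(h)\le f(x_0+h)-f(x_0),$$
so $p$ is continuous. By the definition of the infimum, $\partial p=\partial f(x_0)$.

Let $h\in S$. By proposition 2.2 there is an exposing $\mu$ concentrated within distance $\delta$ of $h$. For $g\in G$ we have $\langle z,\nabla g(z)\rangle=g(z)$, and hence
$$0\le g(h)-\langle h,s_\mu(g)\rangle\le2\delta\|g\|.$$
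Taking $g=y'\circ p$ with $y'\in D$, we get $\|p(h)-T_ph\|\le4M\delta\|p\|$. This proves (3.1).

If the quotients converge weakly, their limit is $p(h)$, since $C$ is weakly closed. Then $y'\circ p$ is the support function of $\partial(y'\circ f)(x_0)$. By (3.1) it is also the support function of the convex subset $y'\circ\partial f(x_0)$, which is therefore dense. ∎

REMARK. Zowe's hypothesis on $C'$ implies that the directional derivatives exist [21, theorem 5.1]. Some hypothesis of this kind is needed even for $X=\mathbb R$. The function $f(x)(\tau)=|x-\tau|$, with values in $C[-1,1]$, has no subgradient at $0$, since $T1$ would have to equal $-\operatorname{sign}\tau$ for $\tau\neq0$.

The restriction on the dimension in theorem 3.1 is necessary.

**PROPOSITION 3.3.** *On $\mathbb R^2$ there is a regular choice which is not of the form (1.3) for any exposing measure.*

PROOF. Write $u(\theta)=(\cos\theta,\sin\theta)$ and $g(\theta)=g(u(\theta))$. With integrals over a period, put
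$$s_0(g):=\frac1\pi\int g(\theta)u(\theta)\,d\theta,\qquad c(g):=\frac1\pi\int g(\theta)\cos3\theta\,d\theta,\qquad s(g):=s_0(g)+c(g)e_1.$$

Let $g\in G$ be smooth, so that $w:=g+g''\ge0$. The periodic function given by $k(t)=(2\pi)^{-1}(\pi-t)\sin t$ on $[0,2\pi]$ satisfies $k+k''=\delta_0-\pi^{-1}\cos t$ and $k(t)\ge(2\pi)^{-1}\sin^2t$. Therefore
$$g(\alpha)-\langle u(\alpha),s_0(g)\rangle=\int k(t)w(\alpha+t)\,dt\ge\frac1{2\pi}\int\sin^2t\;w(\alpha+t)\,dt.$$

On the other hand, $c(g)=-(8\pi)^{-1}\int w(\theta)\cos3\theta\,d\theta$. The function $\cos3(\alpha+t)$ differs from $-4\sin^2t\,\cos(3\alpha+t)$ by a combination of $\cos t$ and $\sin t$, and $w$ is orthogonal to such combinations. Thus
$$|c(g)|\le g(\alpha)-\langle u(\alpha),s_0(g)\rangle\qquad\text{for all }\alpha.$$
Hence $s(g)\in\partial g$ for smooth $g$, and by approximation for all $g$. So $s$ is a continuous linear selection.

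In polar coordinates let
$$k_1=r(3\cos3\theta+\cos5\theta),\qquad k_2=r(\sin5\theta-3\sin3\theta).$$
Then $(k_1,k_2)=(\partial_2\psi,-\partial_1\psi)$ with $\psi=r^2\sin4\theta$, so this field has divergence zero. But the left side of (2.7) equals $3$. Hence $s$ is not of the form $s_\mu$. ∎

## 4. Nonseparable domains.

A subgradient of (2.1) is the same thing as a continuous, not necessarily linear, selection on $G_1$. Mägerl [13], following von Weizsäcker [20], used convex hulls of a few points to show that metrizability is necessary in Michael's theorem. The necessity of separability in theorem 4.2 is essentially a translation of this. We prove a sharper form, which is needed in section 5. Let $G_1^+:=\{g\in G_1:g\ge0\}$.

**PROPOSITION 4.1.** *Let $X$ be nonseparable. If $s:G_1^+\to X'$ is continuous and $s(g)\in\partial g$ for all $g$, then $s=0$.*

PROOF. Consider sets $A=\{0,a_1,\dots,a_m\}$ with linearly independent $a_j$ of norm less than $1$. The functionals $g_A$ are dense in $G_1^+$. By symmetry it suffices to show that $s(g_A)\in\operatorname{span}\{a_2,\dots,a_m\}$.

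Choose $b_1,b_2,b_3\in X'$ such that the $a_j$ and $b_i$ together are linearly independent. By the Stone–Weierstrass theorem, a continuous real function on $G_1^+$ depends only on the values of $g$ at countably many points. Iterating this, we find a countable $E\subset X$ with two properties:

- the restrictions of the $a_j$ and $b_i$ to $E$ are linearly independent;
- if $g=k$ on $E$, then $s(g)=s(k)$ on $E$.

Choose $c\ne0$ in $X'$ vanishing on $E$, with $\|a_1\|+\|c\|<1$. For nonconstant $\theta\in\{-1,1\}^3$ and small $\varepsilon>0$, let $A(\varepsilon,\theta)$ arise from $A$ by replacing $a_1$ with the three points $a_1+\theta_ic+\varepsilon b_i$. Restricted to $E$, the points of $A(\varepsilon,\theta)$ are affinely independent and do not depend on $\theta$. So the barycentric coordinates of $s(g_{A(\varepsilon,\theta)})$ do not depend on $\theta$.

Let $\varepsilon\to0$ along a sequence for which these coordinates converge. With $A_c:=\{0,a_1+c,a_1-c,a_2,\dots,a_m\}$ we obtain
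$$s(g_{A_c})=\sum_{i=1}^3\kappa_i(a_1+\theta_ic)+\sum_{j\ge2}\lambda_ja_j$$
for every nonconstant $\theta$, always with the same coefficients. For each $i$ there are two nonconstant $\theta$ that differ only at $i$. Hence all $\kappa_i$ vanish. Now replace $c$ by $\eta c$ and let $\eta\to0$. ∎

**THEOREM 4.2.** *For a Banach space $X$ the following are equivalent:*

(a) *$X$ is separable;*

(b) *there is a regular choice on $X$;*

(c) *every continuous sublinear operator from $X$ into an ordered Banach space has a subgradient.*

PROOF. Proposition 2.2 and theorem 3.1 give (a) ⇒ (b), and (b) ⇒ (c) is trivial.

Suppose that (c) holds and $X$ is nonseparable. A subgradient of (2.1) gives a continuous selection $s$ on $G_1$. Let $a\in X'$ with $\|a\|=1$. By proposition 4.1, both $s$ and $\tilde s(g):=2s((g+a)/2)-a$ vanish on $G_1^+$. But for $g=g_{\{0,-a\}}$ we have $(g+a)/2\in G_1^+$, so $\tilde s(g)=-a$, a contradiction. ∎

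In particular, reflexivity of $X$ does not suffice for an arbitrary range. It does suffice for a separable one. Related selection theorems for weakly compact sets are due to Corson and Lindenstrauss [5].

**THEOREM 4.3.** *Theorem 3.2 remains true if the separability of $X$ is replaced by the following two assumptions:*

(a) *$X$ is weakly compactly generated, for instance reflexive;*

(b) *there are a finite measure $\nu$ and a $J\in\mathscr L(Y,L_\infty(\nu))$ with $C=\{y:Jy\ge0\}$.*

*Assumption (b) holds whenever $Y$ is separable.*

PROOF. For separable $Y$, a dense sequence in $D$ defines a suitable $J:Y\to\ell_\infty$.

By the theorem of Amir and Lindenstrauss [1], $X$ has a linearly dense subset $\Gamma$ in which every sequence of distinct elements is weakly null. Over a finite measure, weakly null sequences in $L_\infty$ are norm null in $L_1$. (Represent $L_\infty$ as a space of continuous functions and use dominated convergence.) So every continuous linear operator from $X$ into such an $L_\infty$ vanishes at all but countably many points of $\Gamma$.

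Let $p:=f'(x_0;\cdot)$, fix $h\in X$, and put
$$q(x):=(Jp(x),\|x\|)\in L_\infty(\nu)\times\mathbb R.$$
This range is an order complete vector lattice. By the Hahn–Banach–Kantorovich theorem, for each $x$ there is a linear $R_x\le q$ with $R_xx=q(x)$, and $R_x$ is continuous. By iteration we find a countable $\Gamma_0\subset\Gamma$ with two properties:

- the closed span $E$ of $\Gamma_0$ contains $h$;
- $R_x$ vanishes on $\Gamma\setminus\Gamma_0$ for all $x$ in the rational span of $\Gamma_0$.

Let $E_1$ be the closed span of $\Gamma\setminus\Gamma_0$. For $x$ in the rational span of $\Gamma_0$ and $w\in E_1$,
$$q(x+w)\ge R_x(x+w)=q(x).$$
By continuity, $q(x+w)\ge q(x)$ for all $x\in E$.

The second coordinate of this inequality shows that $X=E\oplus E_1$, with a continuous projection $\Pi$ onto $E$. The first gives $p\circ\Pi\le p$. Thus $T_0\Pi\in\partial p$ for every $T_0\in\partial(p|_E)$, and $T_0\Pi h=T_0h$. Theorem 3.2 for $p|_E$ yields (3.1), and the density statement follows as before. ∎

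Zowe remarks that his theorem uses the hypothesis on $X$ only to obtain exposed points. In the dual of an Asplund space, every weak\* compact convex set is the closed convex hull of its exposed points [14]. Nevertheless such spaces cannot be admitted in theorem 4.3. We use a space of the type introduced by Johnson and Lindenstrauss [10].

**THEOREM 4.4.** *There are an Asplund space $X$, a compact metric space $L$, and a continuous sublinear $p:X\to C(L)$ with $\partial p=\emptyset$.*

PROOF. Let $V_1,V_2,\dots$ be the nonvoid cylinder sets of $\Delta:=\{0,1\}^{\mathbb N}$. Let $L$ consist of all increasing sequences $t=(U_0,U_1,\dots)$ of subsets of $\Delta$ such that $U_0=\emptyset$ and $U_n$ depends only on the first $n$ coordinates. This is a closed subset of a countable product of finite sets.

Let $\Theta$ be the countable set of segments $t|n=(U_0,\dots,U_n)$. For $x\in\ell_\infty(\Theta)$ define a function $x^t$ on $\Delta$ by $x^t=x(t|n)$ on $U_{n+1}\setminus U_n$, and $x^t=0$ off $\bigcup U_n$.

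Call $t$ *admissible* if every cylinder contained in no $U_n$ meets $U_{n+1}\setminus U_n$ for infinitely many even and infinitely many odd $n$. Let $\chi_t$ be the indicator function of $\{t|n:n\text{ even}\}$. Let $X_1\subset\ell_\infty(\Theta)$ be the closed span of $c_0(\Theta)$ and the $\chi_t$ with $t$ admissible. The supports of the $\chi_t$ are almost disjoint, so $X_1/c_0(\Theta)$ is a space $c_0(I)$. Being Asplund is a three-space property [14], so $X:=c_0\times X_1$ is Asplund. Put
$$\tilde w:=\sum_k2^{-k}w_k1_{V_k},\qquad p(w,x)(t):=\sup_\Delta\,(\tilde w+x^t).$$
This operator is sublinear and Lipschitz for the supremum norm.

*The values of $p$ are continuous.* We may assume that $w$ is finitely supported, and that $x$ is a finitely supported function plus a finite combination of the $\chi_{t'}$. Fix $t$, and let $c$ be the coefficient of $\chi_t$ (zero if it does not occur). For large $N$, the function $\tilde w$ depends only on the first $N$ coordinates, and $x$ takes only the values $0$ and $c$ on segments extending $t|N$.

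Let $V$ be a cylinder obtained by fixing the first $N$ coordinates. It suffices to show that $x^{t'}(V)=x^t(V)$ for $t'$ near $t$. This is clear if $V$ lies in some $U_n$. Otherwise $V\cap U_N=\emptyset$, so $x^{t'}(V)\subset\{0,c\}$ whenever $t'|N=t|N$. If $c\ne0$, then $t$ is admissible, so $x^t$ takes both values on some $V\cap U_n$. The same is true of $x^{t'}$ as soon as $t'|n=t|n$.

*There is no subgradient.* Suppose that $T\le p$ is linear. By the Hahn–Banach theorem there are finitely additive probabilities $\nu_t$, defined on all subsets of $\Delta$, with
$$T(w,x)(t)=\int(\tilde w+x^t)\,d\nu_t.$$
In particular, $t\mapsto\nu_t(V)$ is continuous for every clopen $V$. Call a segment $(U_0,\dots,U_n)$ *good* if $\nu_{t'}(U_n)<1/3$ for all $t'$ extending it. The segment $(U_0)$ is good, and repeating the last set preserves goodness.

Let a good segment, a cylinder $V\not\subset U_n$ and a parity be given. Let $t^0$ continue the segment by repetition. The set $V\setminus U_n$ contains infinitely many disjoint cylinders, so one of them, $W$, satisfies $\nu_{t^0}(U_n\cup W)<1/3$. This inequality persists near $t^0$. So for a sufficiently large $N$ of the given parity, $t^0|N$ followed by $U_n\cup W$ is a good segment. Treating every cylinder and each parity infinitely often, we obtain an admissible $t$ all of whose segments are good.

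The points $t_n:=(U_0,\dots,U_n,\Delta,\Delta,\dots)$ converge to $t$. But $T(0,\chi_t)(t_n)$ exceeds $2/3$ for even $n$ and is less than $1/3$ for odd $n$. This contradicts $T(0,\chi_t)\in C(L)$. ∎

## 5. Subdifferentiability and Gateaux differentiability.

Under his hypotheses, Zowe proved that Gateaux differentiability is equivalent to uniqueness of the subgradient [21, theorem 5.2]. For arbitrary ranges this criterion again singles out the separable spaces.

**THEOREM 5.1.**

(a) *Let $X$ be separable, or let $X$ and $Y$ satisfy the assumptions of theorem 4.3. Suppose that the one-sided difference quotients of $f$ at $x_0$ converge in norm in every direction. Then $f$ is Gateaux differentiable at $x_0$ if and only if $\partial f(x_0)$ has exactly one element.*

(b) *On every nonseparable Banach space there is a continuous sublinear operator into a space $C(L)$, $L$ compact, which has exactly one subgradient at $0$ and is not Gateaux differentiable there.*

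PROOF. (a) Gateaux differentiability means that $p:=f'(x_0;\cdot)$ is linear, and then $\partial f(x_0)=\partial p=\{p\}$. Conversely, if $\partial f(x_0)=\{T\}$, then (3.1) gives $p=T$.

(b) Take $L=G_1^+$ and $p(x)(g)=g(x)$. By proposition 4.1, $\partial p=\{0\}$. But $p\ge0$ and $\|p(x)\|=\|x\|$, so $p$ is not linear. ∎

## REFERENCES

1. D. Amir and J. Lindenstrauss, *The structure of weakly compact sets in Banach spaces*, Ann. of Math. 88 (1968), 35–46.
2. N. Aronszajn, *Differentiability of Lipschitzian mappings between Banach spaces*, Studia Math. 57 (1976), 147–190.
3. J. M. Borwein, *Continuity and differentiability properties of convex operators*, Proc. London Math. Soc. (3) 44 (1982), 420–444.
4. J. M. Borwein, *Subgradients of convex operators*, Math. Operationsforsch. Statist. Ser. Optim. 15 (1984), 179–191.
5. H. H. Corson and J. Lindenstrauss, *Continuous selections with nonmetrizable range*, Trans. Amer. Math. Soc. 121 (1966), 492–504.
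6. D. Dentcheva, *Continuity of multifunctions characterized by Steiner selections*, Nonlinear Anal. 47 (2001), 1985–1996.
7. M. M. Fel'dman, *On sufficient conditions for the existence of supports to sublinear operators* (Russian), Sibirsk. Mat. Zh. 16 (1975), 132–138.
8. G. Godefroy and N. J. Kalton, *Lipschitz-free Banach spaces*, Studia Math. 159 (2003), 121–141.
9. F. Gul and W. Pesendorfer, *Random expected utility*, Econometrica 74 (2006), 121–146.
10. W. B. Johnson and J. Lindenstrauss, *Some remarks on weakly compactly generated Banach spaces*, Israel J. Math. 17 (1974), 219–230.
11. Yu. E. Linke, *On support sets of sublinear operators* (Russian), Dokl. Akad. Nauk SSSR 207 (1972), 531–533.
12. Yu. E. Linke, *Sublinear operators without subdifferentials*, Siberian Math. J. 32 (1991), 538–540.
13. G. Mägerl, *Metrizability of compact sets and continuous selections*, Proc. Amer. Math. Soc. 72 (1978), 607–612.
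14. I. Namioka and R. R. Phelps, *Banach spaces which are Asplund spaces*, Duke Math. J. 42 (1975), 735–750.
15. A. B. Németh, *On the subdifferentiability of convex operators*, J. London Math. Soc. (2) 34 (1986), 552–558.
16. K. Przesławski, *Lipschitz continuous selectors, Part I: Linear selectors*, J. Convex Anal. 5 (1998), 249–267.
17. H. H. Schaefer, *Topological vector spaces*, Macmillan, New York, 1966.
18. M. Valadier, *Sous-différentiabilité de fonctions convexes à valeurs dans un espace vectoriel ordonné*, Math. Scand. 30 (1972), 65–74.
19. R. A. Vitale, *The Steiner point in infinite dimensions*, Israel J. Math. 52 (1985), 245–250.
20. H. von Weizsäcker, *Some negative results in the theory of lifting*, in: Measure Theory (Oberwolfach 1975), Lecture Notes in Math. 541, Springer-Verlag, Berlin, 1976, 159–172.
21. J. Zowe, *Subdifferentiability of convex functions with values in an ordered vector space*, Math. Scand. 34 (1974), 69–83.
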